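\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Memory-Based MRAC from One-Bit Measurements: Data Rate versus Speed of Parameter Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-based model reference adaptive control (MRAC) drives the tracking and controller parameter errors of an unknown linear plant to zero exponentially, provided that the state is measured exactly and the recorded data have full rank. This paper removes the rank conditions and gives the controller only one bit every $h$ seconds. Each bit compares a threshold with a linear function of the current state or of a finite memory stack of exact values recorded at start-up. The plant is noise-free and controllable, has $n$ states and $d$ independent inputs, and satisfies the matching conditions. For every bounded reference, both errors decay with the exponent $\alpha^*$ that solves $d(n+d)\alpha+\sum_i\max\{\re\lambda_i(A)+\alpha,0\}=R$, $R=\ln2/h$, whenever this root is positive. No bound on the plant or its initial state is needed. If the input matrix of the reference model has full column rank, no one-bit scheme does better, except on a null set of plants and initial states. In that case the stack is also shown to matter. For a zero reference, a single input and $A$ with all eigenvalues in the open right half-plane, the supremal exponent falls from $(R-\tr A)/(2n+1)$ to $(R-\tr A)/(2n+2)$ when the comparator may read the stack only finitely often.
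\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} reference adaptive control (MRAC) adjusts the gains of a controller so that an uncertain plant behaves like a prescribed model. The classical update laws secure asymptotic tracking \cite{NA}. Convergence of the gains calls for persistent excitation (PE), which amounts to a spectral richness condition on the reference \cite{BS}.

Concurrent learning replaces PE by a rank condition on recorded data \cite{CJ}. Basu Roy, Bhasin and Kar \cite{BBK} freed this approach from knowledge of the input matrix and of the state derivative. Their main result \cite[Th.~2]{BBK} gives exponential convergence of the tracking and controller parameter errors once two memory stacks have full rank. Later designs work under initial or finite excitation \cite{BBK2,GL}, and fixed-time convergence is obtained in \cite{Paul} for a known input matrix. Wang, Baldi and van Waarde characterize the data that suffice for convergence of the gains, and generate such data by a finite probing input in discrete time \cite{WBW1}. They treat continuous time and process noise in \cite{WBW2}. In all these schemes the controller receives real-valued state measurements, and hence unlimited information.

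The information needed to control a \emph{known} plant is well understood. Decay with exponent $\alpha$ costs $\sum_i\max\{\re\lambda_i(A)+\alpha,0\}$ nats per second \cite{NE,Col}, and related bounds hold for state estimation and model detection \cite{LM}. For uncertain plants, there are data-rate bounds for robust stabilization over a given parameter set \cite{OI}, adaptive stabilizers with quantized inputs \cite{HIT}, and data-driven stabilizers built from quantized states \cite{LY}. Bounds on the number of bits needed in online linear-quadratic regulation appear in \cite{HKH}. These works do not determine how fast both MRAC errors can decay at a given data rate.

This paper determines that speed. Under the plant assumptions of \cite{BBK}, Theorem~\ref{th:main} dispenses with both rank conditions and gives the controller a single comparator bit per sampling period. It yields an explicit exponent $\alpha^*$ whenever the data rate exceeds the sum of the unstable real parts of the eigenvalues. If the period can be chosen, every such plant admits every exponent. For reference models whose input matrix has full column rank, Theorem~\ref{th:conv} shows that $\alpha^*$ is optimal for almost every plant and initial state. Each controller parameter thus costs exactly $\alpha$ nats per second on top of the known-plant rate. For the same models, a zero reference and plants with only unstable modes, Theorem~\ref{th:nomem} shows that comparators cannot attain $\alpha^*$ without reading the memory forever. Theorem~\ref{th:single} shows that this second bound is sharp for a single input.

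Several ingredients are borrowed. Identification from stored integrals follows \cite{BBK,ICL}, and the probing input rests on \cite{Wil,LoM}. Zooming quantizers are due to \cite{BL}, thresholds adapted to a residual appear in \cite{Bar}, and counting volumes is the standard route to data-rate bounds \cite{NE,Col}. As in \cite{BBK}, the plant is noise-free and the stack holds exact real numbers. The results concern asymptotic speed, and no uniform bound on the transient is claimed.

\section{MRAC with One-Bit Measurements}
Consider the plant and the reference model
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad \dot x_m=A_mx_m+B_mr,
\end{equation}
where $x,x_m\in\RR^n$, $u,r\in\RR^d$, $A_m$ is Hurwitz, and $r$ is bounded and piecewise continuous. The matrices $A$, $B$ and the state $x(0)$ are unknown.

\begin{assum}\label{as:1}
$(A,B)$ is controllable, $B$ has full column rank, and there are $K_x^*\in\RR^{n\times d}$, $K_r^*\in\RR^{d\times d}$ with
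\begin{equation}\label{eq:match}
A+BK_x^{*T}=A_m,\qquad BK_r^{*T}=B_m .
\end{equation}
\end{assum}

Let $\phi^*\in\RR^N$, $N\triangleq d(n+d)$, list the entries of $K_x^*$ and $K_r^*$, and let $\phi(t)$ list those of their estimates $K_x(t)$ and $K_r(t)$. Put $e\triangleq x-x_m$ and $\xi\triangleq(e,\phi-\phi^*)$. The \emph{exponent} of a signal $f$ is
\[
\rho(f)\triangleq-\limsup_{t\to\infty}t^{-1}\ln\|f(t)\| .
\]
Norms are Euclidean or spectral, $|\cdot|_\infty$ is the largest absolute entry, $\dagger$ denotes the pseudoinverse, and $a_+\triangleq\max\{a,0\}$. The letter $C$ denotes constants whose value may change.

\begin{mydef}
A \emph{one-bit scheme} receives one bit at each instant $t_k=kh$, $k\ge0$. Its signals $u$ and $\phi$ are piecewise continuous and locally bounded. Their values at time $t$ are determined by the bits received so far, by $x_m(0)$, and by $r$ on $[0,t]$. The bits may be generated in any way, even by a sensor that knows the plant. The data rate is $R\triangleq\ln2/h$.
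\end{mydef}

\begin{mydef}
A \emph{comparator scheme} is a one-bit scheme whose sensor records a \emph{memory stack}: finitely many linear functionals of $x$ on an interval $[0,t_c]$, all fixed in advance. Each bit tells whether $c^Tx(t_k)>\gamma$ or, for $t_k\ge t_c$, whether a linear combination of the stack entries exceeds $\gamma$. The controller chooses each comparison from the information it already has.
\end{mydef}

For $\alpha\ge0$ define
\begin{equation}\label{eq:RA}
R_A(\alpha)\triangleq N\alpha+\sum_{i=1}^n(\re\lambda_i(A)+\alpha)_+ .
\end{equation}
This function is continuous and strictly increasing. If $R>R_A(0)$, let $\alpha^*$ be the positive root of $R_A(\alpha)=R$. Otherwise let $\alpha^*=0$.

The controller reads numbers by bisection. To \emph{read $\eta\in[-s,s]$ with $b$ bits and noise $\nu$} means the following. Starting from $[-s,s]$, it asks $b$ times whether $\eta+\nu_k$ exceeds the midpoint of the current interval, where the $\nu_k$ are unknown and $|\nu_k|\le\nu$. It keeps the indicated half each time and returns the last midpoint $\hat\eta$.

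\begin{lem}\label{lem:bis}
$|\hat\eta|\le s$ and $|\eta-\hat\eta|\le2^{-b}s+\nu$.
\end{lem}
\begin{proof}
By induction, $\eta$ stays within $\nu$ of the current interval. The last interval has half-length $2^{-b}s$.
\end{proof}

\section{Memory-Based One-Bit MRAC}
The controller first fills the stack and reads enough of it to locate the plant coarsely. It then works in blocks of increasing length, and divides the bits of each block between the stack and the current state.

\subsection{Recording and Coarse Identification}\label{sec:acq}
Fix $1+n(n+1)/2$ step lengths with pairwise irrational ratios. For each length in turn, apply a piecewise constant input that runs through the $d$ coordinate vectors of $\RR^d$, one step each, with $n$ zero steps before, between and after them. Let $I_1,\dots,I_q$ be all the steps; they fill an interval $[0,t_c]$. Define matrices $X$, $D$, $U$ with columns
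\[
X_i=\int_{I_i}x,\quad D_i=\int_{I_i}\dot x-A_mX_i,\quad U_i=\int_{I_i}u .
\]
The integral of $\dot x$ is a difference of two states, so no derivative is measured. The stack consists of $Y\triangleq(X,D)$ and $x(0)$, while $U$ is known to the controller. By \eqref{eq:plant} and \eqref{eq:match},
\begin{equation}\label{eq:data}
D=(A-A_m)X+BU=B(U-K_x^{*T}X).
\end{equation}

\begin{lem}\label{lem:rank}
For every $x(0)$, the matrix $\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$ has rank $n+d$.\footnote{Lemmas \ref{lem:rank} and \ref{lem:sv} are proved in the Appendix.}
\end{lem}

Let $J$ consist of $d$ rows of the $n\times n$ identity matrix. For a candidate $Y'=(X',D')$ put
\begin{gather*}
\Omega(Y')=\begin{bmatrix}X'\\U\end{bmatrix},\qquad
S(Y')=\begin{bmatrix}X'\\JD'\end{bmatrix},\\
[A(Y'),\,B(Y')]=[A_m,\,0]+D'\Omega(Y')^\dagger .
\end{gather*}
Then $A(Y)=A$ and $B(Y)=B$. By \eqref{eq:data} and Lemma~\ref{lem:rank}, $S(Y)$ has full row rank exactly when $JB$ is invertible, which holds for some $J$.

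After $t_c$ the controller applies $u=0$, and it keeps $\phi=0$ until the blocks begin. It bounds every stack entry by comparisons with $\pm1,\pm2,\pm4,\dots$, and then bisects the entries of $Y$ cyclically. This produces closed boxes that shrink to $Y$. It stops at the first box $\mathcal B$ on which, for some $J$, all $\Omega(Y')$ and $S(Y')$ have full row rank and all pairs $(A(Y'),B(Y'))$ are controllable. These conditions are open and hold at $Y$, so the search ends in finite time. This $J$ is kept from now on.

Define
\[
\Psi^*\triangleq[K_x^{*T},\,(JB)^{-1}],\qquad w\triangleq(x_m,\,JB_mr).
\]
Equations \eqref{eq:data} and \eqref{eq:match} give $K_r^{*T}=(JB)^{-1}JB_m$ and
\begin{equation}\label{eq:err}
U=\Psi^*S(Y),\qquad \dot e=Ae+B(u-\Psi^*w).
\end{equation}

Since $\mathcal B$ is compact, the controller knows a number $\Lambda\ge1$ with two properties for all $Y'\in\mathcal B$. First, $\|A(Y')\|,\|B(Y')\|\le\Lambda$. Second, the minimum-energy input $v$ that steers $\dot z=A(Y')z+B(Y')v$ from $z_0$ to $0$ in time $h$ satisfies $\|z\|+\|v\|\le\Lambda\|z_0\|$ throughout. The controller also knows bounds on $\Psi^*=US(Y)^\dagger$ and, through $x(0)$, on the current value of $e$.

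\subsection{Tracking Error and Controller Parameter Convergence}
Choose $j_0\ge2$ such that $2nq\lceil\log_2j\rceil\le j$ for all $j\ge j_0$. Block $j\ge j_0$ is an interval $[T_j,T_{j+1})$ of length $\ell_j=jh$ that begins at a sampling instant and carries $j$ bits. At $T_j$ the controller holds a box $\mathcal B_j\ni Y$, estimates $\hat e_j$, $\Psi_j$, and positive radii $s_j$, $\delta_j$ with
\begin{equation}\label{eq:inv}
\|e(T_j)-\hat e_j\|\le s_j,\qquad|\Psi^*-\Psi_j|_\infty\le\delta_j .
\end{equation}
Initially the box is $\mathcal B$, both estimates are zero, and the radii are the bounds just mentioned.

Let $\hat A_j$, $\hat B_j$, $\hat S_j$ be the values of $A(\cdot)$, $B(\cdot)$, $S(\cdot)$ at the centre of $\mathcal B_j$. Let $\varepsilon_j$ be the maximum over $Y'\in\mathcal B_j$ of
\[
\|A(Y')-\hat A_j\|,\quad\|B(Y')-\hat B_j\|,\quad\|S(Y')\hat S_j^\dagger-I\| .
\]
Partition $\Psi_j=[\Psi_j',\Psi_j'']$ like $\Psi^*$. During the block the gains are $K_x^T=\Psi_j'$ and $K_r^T=\Psi_j''JB_m$, and the control law is
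\begin{equation}\label{eq:u}
u=K_x^Tx_m+K_r^Tr+v=\Psi_jw+v .
\end{equation}
Here $v$ is the minimum-energy input that steers $\dot z=\hat A_jz+\hat B_jv$ from $z(T_j)=\hat e_j$ to $z(T_j+h)=0$. Both $z$ and $v$ vanish in the rest of the block.

Let $\sigma_1\ge\dots\ge\sigma_n$ and $o_1,\dots,o_n$ be the singular values and right singular vectors of $F_j\triangleq\ee^{\hat A_j\ell_j}$. Let $p_j$ be the largest integer $p\ge0$ with
\begin{equation}\label{eq:budget}
2nq\lceil\log_2j\rceil+Np+\sum_{i=1}^n\lceil p+\log_2(n\sigma_i)\rceil_+\le j,
\end{equation}
and put $b_i=\lceil p_j+\log_2(n\sigma_i)\rceil_+$. If there is no such $p$, put $p_j=0$ and all $b_i=0$. The bits are used for the following three updates, and any surplus is discarded.

\emph{Model update.} Each of the $2nq$ entries of $Y$ is bisected $\lceil\log_2j\rceil$ more times, which gives $\mathcal B_{j+1}$.

\emph{Gain update.} By \eqref{eq:err}, the residual on the stored data satisfies
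\[
(U-\Psi_jS(Y))\hat S_j^\dagger=(\Psi^*-\Psi_j)S(Y)\hat S_j^\dagger .
\]
Each entry of the left side is a known affine function of $Y$, so the sensor can compare it with a threshold. It differs from the corresponding entry of $\Psi^*-\Psi_j$ by at most $\sqrt N\varepsilon_j\delta_j$. The controller reads each of the $N$ entries of $\Psi^*-\Psi_j$ in this way with $p_j$ bits, and adds the result to $\Psi_j$ to form $\Psi_{j+1}$. By Lemma~\ref{lem:bis}, the second bound in \eqref{eq:inv} holds at $T_{j+1}$ with
\begin{equation}\label{eq:delta}
\delta_{j+1}=(2^{-p_j}+\sqrt N\varepsilon_j)\delta_j .
\end{equation}

\emph{State update.} The signal $y\triangleq e-z$ obeys $\dot y=Ay+f$, where
\[
f=(A-\hat A_j)z+(B-\hat B_j)v+B(\Psi_j-\Psi^*)w .
\]
For $0\le\tau\le\ell_j$, differentiating in $\tau$ shows that
\begin{equation}\label{eq:exp}
\|\ee^{-\hat A_j\tau}\ee^{A\tau}-I\|\le\ell_j\ee^{2\Lambda\ell_j}\varepsilon_j ,
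\end{equation}
and the same holds with $A$ and $\hat A_j$ exchanged. Let $\bar w_j$ be the supremum of $\|w\|$ over the block, which is known when the block ends. Variation of constants gives
\begin{gather}
\|\ee^{-\hat A_j\tau}y(T_j+\tau)-y(T_j)\|\le\nu_j,\label{eq:nu}\\
\nu_j\triangleq\Lambda\ell_j\ee^{2\Lambda\ell_j}\big(\varepsilon_js_j+\varepsilon_j\|\hat e_j\|+\sqrt N\delta_j\bar w_j\big).\nonumber
\end{gather}
The quantity $o_i^T\ee^{-\hat A_j\tau}(x-x_m-z)$ is a known affine function of the current state. By comparing it with thresholds, the controller reads $\eta_i\triangleq o_i^Ty(T_j)\in[-s_j,s_j]$ with $b_i$ bits and noise $\nu_j$. It then sets
\begin{align}
\hat e_{j+1}&=F_j\textstyle\sum_i\hat\eta_io_i,\nonumber\\
s_{j+1}&=s_j\textstyle\sum_i\sigma_i2^{-b_i}+(n+1)\sigma_1\nu_j .\label{eq:s}
\end{align}
At the end of the block $e=y$. Lemma~\ref{lem:bis} and \eqref{eq:nu} therefore give the first bound in \eqref{eq:inv} at $T_{j+1}$. Thus \eqref{eq:inv} holds in every block.

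The next lemma bounds the number of bits spent on the state.

\begin{lem}\label{lem:sv}
For fixed $A$ and $\alpha$, and all $\ell\ge0$,
\[
\sum_i\big(\alpha\ell+\ln\sigma_i(\ee^{A\ell})\big)_+\le\ell\sum_i(\re\lambda_i+\alpha)_++C\ln(2+\ell).
\]
\end{lem}

\begin{theorem}\label{th:main}
The comparator scheme above depends only on $h$, $A_m$ and $B_m$. Let Assumption~\ref{as:1} hold and let $R>R_A(0)$. For all initial states and every bounded piecewise continuous $r$, the signals $x$, $u$, $\phi$ are bounded and
\begin{equation}\label{eq:main}
\|\xi(t)\|\le C\exp\big(-\alpha^*t+C\sqrt t\,\ln(2+t)\big),\quad t\ge0,
\end{equation}
where $C$ depends on $h$, the plant, the reference and the initial states. In particular, $\rho(\xi)\ge\alpha^*$.
\end{theorem}
\begin{proof}
All signals are bounded on bounded intervals, so only large $j$ need be considered.

The maps $A(\cdot)$, $B(\cdot)$, $S(\cdot)$ are Lipschitz on $\mathcal B$, and $\hat S_j^\dagger$ is bounded. Block $j$ shrinks the box by a factor of at least $j$. Hence $\varepsilon_j\le C/(j-1)!$, and
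\begin{equation}\label{eq:super}
\ee^{cj}\varepsilon_j\to0\quad\text{for every }c .
\end{equation}
By \eqref{eq:exp} and \eqref{eq:super}, $\sigma_i\le2\sigma_i(\ee^{A\ell_j})$ for large $j$.

Note that $\ell_j/\ln2=j/R$. For $p\le\alpha^*j/R$, Lemma~\ref{lem:sv} and $R_A(\alpha^*)=R$ bound the left side of \eqref{eq:budget} by
\[
Np+(R-N\alpha^*)j/R+C\ln j .
\]
Since $\alpha^*>0$, it follows that \eqref{eq:budget} is feasible for large $j$, and that
\begin{equation}\label{eq:p}
\alpha^*j/R-C\ln j\le p_j\le j,\qquad\textstyle\sum_i\sigma_i2^{-b_i}\le2^{-p_j}.
\end{equation}

Next, $\|\hat e_{j+1}\|\le\sqrt n\,\sigma_1s_j$, while \eqref{eq:s} and $b_1\le j$ give $s_{j+1}\ge2^{-j}\sigma_1s_j$. Therefore $\|\hat e_j\|\le\sqrt n\,2^js_j$. As $w$ is bounded, $\nu_j\le\ee^{Cj}(\varepsilon_js_j+\delta_j)$. Substituting this in \eqref{eq:s} and using \eqref{eq:delta}, \eqref{eq:super} and \eqref{eq:p}, one obtains for large $j$
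\[
\delta_{j+1}\le2^{1-p_j}\delta_j,\qquad s_{j+1}\le2^{1-p_j}s_j+\ee^{Cj}\delta_j .
\]
Put $\Pi_j=\prod_{j_0\le i<j}2^{1-p_i}$. The first inequality gives $\delta_j\le C\Pi_j$. The second then gives $s_{j+1}/\Pi_{j+1}\le s_j/\Pi_j+\ee^{Cj}$, so $s_j\le\ee^{Cj}\Pi_j$. By \eqref{eq:p},
\[
\ln\Pi_j\le-\alpha^*T_j+Cj\ln j .
\]

Within block $j$, \eqref{eq:inv} and \eqref{eq:nu} show that $\|\xi\|+\|v\|\le\ee^{Cj}(s_j+\delta_j)$. Since $T_j=hj^2/2+O(j)$, this proves \eqref{eq:main}. Boundedness of $u$ follows from \eqref{eq:u}.
\end{proof}

\begin{cor}\label{cor:free}
Suppose that the controller may change $h$ once, after the coarse identification. Then any prescribed $\alpha>0$ can be attained: $\|\xi(t)\|\le C\ee^{-\alpha t}$ for every plant satisfying Assumption~\ref{as:1}, all initial states and every bounded piecewise continuous $r$.
\end{cor}
\begin{proof}
The box $\mathcal B$ supplies a bound $a\ge\|A\|$. Choose $h$ with $R>N\alpha+n(a+\alpha)$, so that $\alpha^*>\alpha$, and run the blocks with this $h$.
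\end{proof}

\begin{remark}
Corollary~\ref{cor:free} gives the exponential convergence of \cite[Th.~2]{BBK} without either rank assumption, at any chosen speed, and from finitely many bits per second. The constant $C$ may be large, because the plant runs in open loop until the blocks begin.
\end{remark}

\begin{remark}
The stack is refined at a vanishing share of the data rate, so the model is far less accurate than the gains. This does no harm, since the model error enters \eqref{eq:delta} and \eqref{eq:s} only multiplied by quantities that already decay. For this reason \eqref{eq:RA} contains $N$, rather than the number of entries of $(A,B)$ or of the stack.
\end{remark}

\section{Limits on the Speed of Convergence}
Throughout this section $B_m$ has rank $d$ and $(A_m,B_m)$ is controllable. The plants satisfying Assumption~\ref{as:1} are then exactly
\[
B=B_m(K_r^{*T})^{-1},\qquad A=A_m-BK_x^{*T},
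\]
with $\phi^*$ in the open set $\{\det K_r^*\ne0\}\subset\RR^N$. Null sets refer to Lebesgue measure $|\cdot|$ in the variables $(\phi^*,x(0))$.

\subsection{Optimality of the Exponent}
\begin{theorem}\label{th:conv}
Fix $r$, $x_m(0)$ and any one-bit scheme. Then $\rho(\xi)\le\alpha^*$ for almost every $(\phi^*,x(0))$. Suppose in addition that $r$ is uniformly continuous and that $\omega\triangleq(x_m,r)$ is PE, that is, $\int_{t-T}^t\omega\omega^T\ge c_0I$ for some $T,c_0>0$ and all $t\ge T$. Then also $\rho(e)\le\alpha^*$ almost everywhere.
\end{theorem}
\begin{proof}
Fix $\alpha,\kappa,M>0$ and a compact ball $\mathcal K$ of parameters on which $R_A(\alpha)\ge R+\kappa$. Let $G$ be the set of $(\phi^*,x(0))$ with $\phi^*\in\mathcal K$ and $\|\xi(t)\|\le M\ee^{-\alpha t}$ for all $t\ge0$. Eigenvalues depend continuously on $\phi^*$, so countably many such sets cover all points with $\rho(\xi)>\alpha^*$. It suffices to show that $G$ is null.

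Let $t=t_k$. There are $2\ee^{Rt}$ strings of bits up to $t$, and each fixes $\phi(t)$ and the input on $[0,t]$. For the points of $G$ that produce a given string, $\phi^*$ lies in a ball of radius $M\ee^{-\alpha t}$.

Fix such a $\phi^*$. In a suitable orthonormal basis, $A$ is block upper triangular, and its last block $A_+$, of size $n_+$, carries the eigenvalues with real part greater than $-\alpha$. The last $n_+$ coordinates of $x(t)$ are an affine function of those of $x(0)$, with determinant $\ee^{t\tr A_+}$. The conditions $\|e(0)\|\le M$ and $\|e(t)\|\le M\ee^{-\alpha t}$ therefore confine $x(0)$ to a set of volume at most $C\ee^{-t(n_+\alpha+\tr A_+)}$, with $C$ independent of $\phi^*$ and $t$.

By Fubini's theorem, the points of $G$ with the given string lie in a closed set of measure at most $C\ee^{-(R+\kappa)t}$. Summing over strings bounds the outer measure of $G$ by $C\ee^{-\kappa t}$, which tends to zero.

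For the second claim, define $G$ with $e$ in place of $\xi$. With $\Phi^*\triangleq[K_x^{*T},K_r^{*T}]$ one has $\dot e=Ae+B(u-\Phi^*\omega)$. Integrating over any interval $I\subset[t-T,t]$ gives, on $G$,
\[
\Big\|\int_Iu-\Phi^*\int_I\omega\Big\|\le C\ee^{-\alpha t}.
\]
Since $\omega$ is PE and uniformly continuous, there is $c_1>0$ such that each unit vector $a$ satisfies $|\int_Ia^T\omega|\ge c_1$ for some such $I$. Two points of $G$ with the same string have the same input. Subtracting their inequalities, row by row, shows that their matrices $\Phi^*$ differ by at most $C\ee^{-\alpha t}$. Each string thus again confines $\phi^*$ to a ball of radius $C\ee^{-\alpha t}$, and the same count applies.
\end{proof}

\begin{remark}
The scheme of Theorem~\ref{th:main} consequently has $\rho(\xi)=\alpha^*$ almost everywhere on $\{R>R_A(0)\}$. Where $R\le R_A(0)$, exponential convergence fails almost everywhere for every scheme. The exceptional set cannot be omitted, since a scheme may simply guess one plant and its initial state.
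\end{remark}

\subsection{The Role of the Memory Stack}
The scheme of Theorem~\ref{th:main} never stops reading its stack. To see whether this is necessary, let $r=0$ and $x_m(0)=0$, so that $e=x$. Call $A$ \emph{antistable} if all its eigenvalues have positive real part. For such $A$ with $\tr A<R$,
\[
\alpha^*=\frac{R-\tr A}{N+n}>\alpha^\circ\triangleq\frac{R-\tr A}{N+n+1}.
\]

\begin{theorem}\label{th:nomem}
Let $r=0$ and $x_m(0)=0$, and fix a comparator scheme. Consider the points $(\phi^*,x(0))$ at which $A$ is antistable, $\tr A<R$, and the stack is read only finitely often. At almost every such point, $\rho(\xi)\le\alpha^\circ$.
\end{theorem}
\begin{proof}
Given a finite string, modify the scheme so that it takes this string as its first answers, whatever is measured, and replaces every stack comparison by a state comparison. Each run that reads the stack finitely often is a run of one of these countably many schemes. A comparison with a predetermined answer can be replaced by any other whose answer is ignored. It may therefore be assumed that every bit tells whether $c_k^Tx(t_k)>\gamma_k$, with $\|c_k\|=1$.

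Fix $\alpha>\beta>0$, $\kappa,M>0$ and a compact ball $\mathcal K$ of antistable plants on which
\[
\tr A+(N+n)\alpha+\beta\ge R+\kappa .
\]
Let $G$ be the bounded Borel set of points with $\phi^*\in\mathcal K$ and $\|\xi(t)\|\le M\ee^{-\alpha t}$ for all $t\ge0$. Choosing $\alpha^\circ<\beta<\alpha<\rho(\xi)$ shows that countably many such sets cover the points with $\rho(\xi)>\alpha^\circ$. Suppose that $|G|>0$.

\emph{Step 1: most trajectories stay away from the thresholds.} Let $E_k$ be the subset of $G$ on which
\[
|c_k^Tx(t_k)-\gamma_k|\le\mu\ee^{-(\alpha+\beta)t_k}.
\]
Given the string up to $t_k$, a point of $E_k$ has $\phi^*$ in a ball of radius $M\ee^{-\alpha t_k}$. Its state $x(t_k)$ lies in the intersection of a ball and a slab, of volume at most $C\mu\ee^{-(n\alpha+\beta)t_k}$. The map $x(0)\mapsto x(t_k)$ has determinant $\ee^{t_k\tr A}$. Summing over strings gives $|E_k|\le C\mu\ee^{-\kappa t_k}$. Fix $\mu>0$ so small that $G'\triangleq G\setminus\bigcup_kE_k$ has positive measure.

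\emph{Step 2: nearby plants produce the same bits.} Let $t=t_k$ be large. Fix a matrix $\Delta$ of the size of $K_x^*$ and of unit Frobenius norm, and put
\[
\Delta_i=3iM\ee^{-\alpha t}\Delta,\qquad1\le i\le m_t\triangleq\lfloor\mu'\ee^{(\alpha-\beta)t}\rfloor,
\]
where $\mu'>0$ is a small constant. Take a point of $G'$, with trajectory $x$ and input $u$. Replace $K_x^*$ by $K_x^*+\Delta_i$. This keeps $B$ and changes $A$ to $A'=A-B\Delta_i^T$. Let $x'$ be the trajectory of the new plant under the same $u$ with $x'(t)=x(t)$. For $0\le\tau\le t$,
\[
x'(\tau)-x(\tau)=-\int_\tau^t\ee^{-A'(\varsigma-\tau)}(A'-A)x(\varsigma)\,d\varsigma .
\]
For large $t$ the matrices $A'$ lie in a fixed compact set of antistable matrices, so the exponential is uniformly bounded. Hence, for $\mu'$ small enough,
\[
\|x'(\tau)-x(\tau)\|\le C\mu'\ee^{-\beta t-\alpha\tau}\le\mu\ee^{-(\alpha+\beta)\tau}.
\]
By the definition of $G'$ and induction on the sampling instants, the new plant started at $x'(0)$ produces the same string up to $t$ in closed loop.

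\emph{Step 3: counting.} For a fixed string and a fixed $i$, the map of Step 2 translates $\phi^*$. For each $\phi^*$ it is affine in $x(0)$, with determinant $\ee^{t\tr(A-A')}$, which is at least $1/2$ for large $t$. It therefore reduces measure by at most one half.

The images for different strings are disjoint, because their points produce different strings. The images for one string and different $i$ are disjoint too, because the original parameters all lie within $M\ee^{-\alpha t}$ of the same $\phi(t)$. All images lie in a bounded set independent of $t$. Thus $m_t|G'|\le C$, which contradicts $m_t\to\infty$.
\end{proof}

For a single input, $N=n+1$, and the bound $\alpha^\circ=(R-\tr A)/(2n+2)$ is sharp. The scheme that shows this keeps one direction of the state known far more precisely than the others, and measures the parameters along that direction.

\begin{theorem}\label{th:single}
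Let $d=1$, $r=0$, $x_m(0)=0$ and $\alpha>0$. There is a comparator scheme that, for every $x(0)$ and every antistable plant with $\tr A+(2n+2)\alpha<R$, reads the stack only finitely often and achieves $\|\xi(t)\|\le C\ee^{-\alpha t}$.
\end{theorem}
\begin{proof}
With $\theta\triangleq(-K_x^*,1)/K_r^*\in\RR^{n+1}$, the plant is $\dot x=A_mx+B_m\theta^T(x,u)$. Gains are obtained from estimates of $\theta$ by inverting this formula.

\emph{Step 1: initialization.} The stack is recorded and read as in Section~\ref{sec:acq}, until the controller knows that $\theta$ lies in the concentric half of a closed cube $\Theta$ with the following properties. On $\Theta$ the last coordinate is nonzero, $A$ is antistable, and $\tr A+(2n+2)\alpha\le R-\kappa$ for some $\kappa>0$.

The controller then fixes a block length $\ell=Lh$, the integer $p=\lceil\alpha\ell/\ln2\rceil$, and constants $M_0,M_1,M_2,\delta_0$, in this order and as specified below. It reads the stack until $\theta$ is known within $\delta_0$, and never reads it again.

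Put $\delta_j=2^{-pj}\delta_0$ and $s_j=2^{-pj}s_0$. At the start of block $j\ge0$ the controller holds $\hat\theta$, $\hat x$ and a unit vector $c$. With the index $j$ omitted, they satisfy
\begin{equation}\label{eq:inv2}
\begin{gathered}
|\theta-\hat\theta|_\infty\le\delta,\qquad\|\hat x\|\le M_0s,\\
\|x-\hat x\|\le s,\qquad|c^T(x-\hat x)|\le M_2\delta s .
\end{gathered}
\end{equation}
For $j=0$ this holds with $\hat x=0$, any $c$, and $s_0$ large enough. For small $\delta_0$, \eqref{eq:inv2} keeps $\hat\theta$ in $\Theta$. It remains to propagate \eqref{eq:inv2} over a block, in which time is denoted by $\tau\in[0,\ell]$.

\emph{Step 2: bit budget.} Let $(\hat A,\hat B)$ be the plant with parameter $\hat\theta$, and put
\[
F=\ee^{\hat A\ell},\quad g=\|F^{-T}c\|,\quad c'=F^{-T}c/g .
\]
Let $\sigma_i$ and $o_i$, $1\le i<n$, be the singular values and right singular vectors of the restriction of $F$ to $c^\perp$, and let $o_0=c$. Since $F$ maps $c^\perp$ onto $c'^\perp$ and $c'^TFc=1/g$, one has $\prod_i\sigma_i=g\det F$. For large $L$, $\|F^{-1}\|\le1$ on $\Theta$, so $\sigma_i\ge1\ge g$.

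The block uses $b_0=\lceil2p+1-\log_2g\rceil$ bits for direction $o_0$ and $b_i=\lceil p+\log_2(2n\sigma_i)\rceil$ bits for direction $o_i$. After these it uses $p+1$ bits for each of the $n+1$ parameters. The total is at most
\[
\log_2\det F+(2n+2)p+C_n\le L(1-\kappa/R)+C_n',
\]
where $C_n,C_n'$ depend only on $n$. Fix $L$ so large that this is at most $L$. Let $\bar F$ be the maximum of $\|F\|$ over $\Theta$, and put $M_0=2^p(1+\sqrt n)\bar F$. In Steps 3 and 4, $C$ depends on $\Theta$ and $L$, but not on $M_2$, $a$, $\delta$ or $s$.

\emph{Step 3: probing.} Let $\tilde\theta=\theta-\hat\theta$ and $\partial=d/d\tau$, and define
\begin{gather*}
\chi(\zeta)=\det(\zeta I-\hat A),\qquad\pi(\zeta)=\operatorname{adj}(\zeta I-\hat A)B_m,\\
P(\zeta)=\tilde\theta^T\big(\hat\theta_{n+1}\pi(\zeta),\chi(\zeta)\big).
\end{gather*}
For a smooth scalar function $\psi$ put
\begin{gather*}
u_1=\chi(\partial)^2\psi,\qquad z_1=\hat\theta_{n+1}\pi(\partial)\chi(\partial)\psi,\\
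y_1=\pi(\partial)P(\partial)\psi .
\end{gather*}
The identity $(\zeta I-\hat A)\pi=\chi B_m$ gives
\begin{equation}\label{eq:flat}
\dot z_1=\hat Az_1+\hat Bu_1,\quad\dot y_1=\hat Ay_1+B_m\tilde\theta^T(z_1,u_1).
\end{equation}

As $(\hat A,B_m)$ is controllable, the coefficients of $\pi$ span $\RR^n$. Hence the linear map $\tilde\theta\mapsto P$ is injective, and $c^T\ee^{-\hat A\tau}\pi$ is a nonzero polynomial. So $\tilde\theta\mapsto c^T\ee^{-\hat A\tau}\pi P$ maps injectively into the polynomials of degree less than $2n$. By compactness it has a left inverse bounded uniformly in $\hat\theta$, $c$ and $\tau$.

Let $a>0$ be an amplitude. At each instant assigned to parameter $i$, the derivatives of $\psi$ of orders $0,\dots,2n-1$ can therefore be prescribed, with size at most $Ca$, so that
\begin{equation}\label{eq:jet}
c^T\ee^{-\hat A\tau}y_1(\tau)=a\tilde\theta_i\quad\text{for every }\tilde\theta .
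\end{equation}
Take for $\psi$ the sum of the corresponding Taylor polynomials, multiplied by fixed cutoff functions of radius $h/3$. Then $\psi$ vanishes near the other sampling instants and near both ends of the block. Its derivatives up to order $2n$ are bounded by $Ca$.

\emph{Step 4: updates.} Apply $u=v+u_1$, where $v$ steers the model state $z_0$ from $\hat x$ to $0$ in time $h$ as before. Put $z=z_0+z_1$ and $y=x-z$. Then $\dot y=Ay+B_m\tilde\theta^T(z,u)$. Consequently $\|y\|\le Cs$ in the block, provided that
\begin{equation}\label{eq:small}
\delta_0(M_0+a/s)\le1 .
\end{equation}
By \eqref{eq:flat},
\[
\partial(y-y_1)=\hat A(y-y_1)+B_m\tilde\theta^T(y+z_0,v).
\]
It follows that
\begin{equation}\label{eq:key}
\ee^{-\hat A\tau}(y-y_1)(\tau)=y(0)+\nu(\tau),\quad\|\nu\|\le M_1\delta s,
\end{equation}
where $M_1$ depends only on $\Theta$ and $L$. Now set
\[
M_2=2^{2p+2}M_1\bar F,\qquad a=2^{p+1}(M_1+M_2)s .
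\]
The ratio $a/s$ is constant, so \eqref{eq:small} holds for small $\delta_0$.

At an instant assigned to parameter $i$, the sensor tests $a^{-1}c^T\ee^{-\hat A\tau}(x-z)$. By \eqref{eq:inv2}, \eqref{eq:jet} and \eqref{eq:key}, this is within $2^{-p-1}\delta$ of $\tilde\theta_i$. By Lemma~\ref{lem:bis}, $p+1$ bits determine $\theta_i$ within $2^{-p}\delta$.

At an instant assigned to direction $o_i$, $y_1=0$ and the sensor tests $o_i^T\ee^{-\hat A\tau}(x-z)$. This reads $\eta_i=o_i^Ty(0)$ with noise $M_1\delta s$. The starting half-length is $M_2\delta s$ for $i=0$ and $s$ otherwise. Put $\hat x'=F\sum_{i=0}^{n-1}\hat\eta_io_i$. Since $z$ and $y_1$ vanish at $\tau=\ell$,
\[
x(\ell)-\hat x'=F\Big(\sum_{i=0}^{n-1}(\eta_i-\hat\eta_i)o_i+\nu(\ell)\Big).
\]
Using $1/g\le\bar F$ and taking $\delta_0$ small enough, one finds
\begin{align*}
|c'^T(x(\ell)-\hat x')|&\le(2^{-b_0}M_2+2M_1)\delta s/g\le2^{-2p}M_2\delta s,\\
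\|x(\ell)-\hat x'\|&\le2^{-p-1}s+C(1+M_2)\delta s\le2^{-p}s,\\
\|\hat x'\|&\le\bar F(M_2\delta+\sqrt n)s\le2^{-p}M_0s .
\end{align*}
This is \eqref{eq:inv2} for the next block, with $\hat x'$ and $c'$.

Finally, within block $j$ the state is bounded by a fixed multiple of $s_j$, and the gain error by a fixed multiple of $\delta_j$. Since $2^{-p}\le\ee^{-\alpha\ell}$, the claim follows.
\end{proof}

\section{Numerical Example}
The values below are computed from \eqref{eq:RA}, not by simulation. The example of \cite{BBK} has
\[
A=\begin{bmatrix}0&1\\5&2\end{bmatrix},\quad B=\begin{bmatrix}0\\2\end{bmatrix},\quad B_m=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Here $N=3$ and the eigenvalues are $1\pm\sqrt6$. Theorem~\ref{th:main} applies as soon as the bit rate exceeds $(1+\sqrt6)/\ln2\approx4.98$ bits per second. The table compares $\alpha^*$ with the best tracking exponent for a known plant, which is obtained by deleting the term $N\alpha$ from \eqref{eq:RA}.
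\begin{center}
\begin{tabular}{ccc}
\hline
bits per second & $\alpha^*$ & known plant\\
\hline
5 & 0.004 & 0.016\\
10 & 0.870 & 2.466\\
100 & 13.46 & 33.66\\
\hline
\end{tabular}
\end{center}
The values of $\alpha^*$ hold for every bounded reference, including the decaying one used in \cite{BBK}.

\section{Conclusion}
For noise-free matched plants, exponential tracking and parameter convergence are obtained from one comparator bit per sampling period, with no assumption on excitation, whenever $R>R_A(0)$. When $B_m$ has full column rank, the exponent is the best possible for almost every plant and initial state. For such reference models, a zero reference and antistable plants, comparators need permanent access to the memory stack to attain it, and the loss without such access is determined exactly for a single input. The optimal exponent for rank-deficient $B_m$ remains open, as does the optimal exponent without permanent memory for several inputs or nonzero references.

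\appendix
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The set consisting of $0$ and the eigenvalues of $A$ has at most $n(n+1)/2$ nonzero differences, up to sign. Each lies in $(2\pi\mathrm i/\tau)\mathbb Z$ for at most one of the step lengths $\tau$, because their ratios are irrational. Choose a step length $\tau$ for which none does.

Then $\Gamma=\int_0^\tau\ee^{A\varsigma}d\varsigma$ is invertible. The sampled pair $(\ee^{A\tau},\Gamma B)$ is controllable, since $(A,B)$ is controllable and no two eigenvalues differ by a nonzero multiple of $2\pi\mathrm i/\tau$ \cite[Sec.~3.4]{Son}.

Let $x_i$ and $u_i$ be the state at the start of each step of this length and the input during it. The block Hankel matrix of depth $n+1$ of the $u_i$ is a permutation matrix. By \cite[Cor.~2]{Wil}, if this matrix has full row rank and the system is controllable, then the vectors $(x_i,u_i)$ span $\RR^{n+d}$. Finally, $(X_i,U_i)=(\Gamma x_i+\Gamma'u_i,\tau u_i)$ for a fixed matrix $\Gamma'$, and this linear map is invertible.
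\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sv}]
The left side is the maximum over $0\le k\le n$ of $k\alpha\ell+\ln(\sigma_1\cdots\sigma_k)$. The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$th exterior power of $\ee^{A\ell}$. That power equals $\ee^{A^{[k]}\ell}$, where the eigenvalues of the additive compound $A^{[k]}$ are the sums of $k$ eigenvalues of $A$. Its norm is at most a polynomial in $\ell$ times $\exp(\ell\sum_{i\le k}\re\lambda_i)$, with real parts in decreasing order. The claim follows from $\sum_{i\le k}(\re\lambda_i+\alpha)\le\sum_i(\re\lambda_i+\alpha)_+$.
\end{proof}

\end{document}
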